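# Neighbor Sampling Can Save Exponentially Many Labels: Error Exponents of Full-Graph vs. Mini-Batch Training on Block-Model Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neighbor sampling is usually treated as a cheap approximation to full-graph training of graph neural networks (GNNs). Yet Liu, Zheng, Su and Wu observed that, under cross entropy (CE), test accuracy falls at large fan-out sizes, although their generalization bound improves. This paper asks two questions: *1) Which classifier is learned at a given batch size and fan-out size? 2) By how much can mini-batch training beat full-graph training?*

We study binary node classification in which each node has $D$ neighbors that are independent given its label. Training uses fan-out $\beta$ and inference uses all neighbors. Findings 1) and 2) concern one-hop GNNs, fixed light-tailed feature laws and $D\to\infty$.

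1) For $1\ll\beta\ll D$ and for $\beta=D$, we determine the limit of CE training while the data seen remain separable. The model is affine or has one wide ReLU layer.
2) For $1\ll\beta\ll D$, two labeled nodes suffice to reach the best error exponent $E^*$ of affine classifiers. For generic Gaussian features, full-graph CE training of the affine model needs $e^{(E^*-o(1))D}$ labels.
3) On explicit instances, every learner that sees only the labeled nodes' fully aggregated features needs $\Omega(2^D)$ labels to get error below $2^{-D-2}$. Fan-out one gives zero error from two labels in polynomially many iterations.
4) For bounded Lipschitz mean-aggregation GNNs of any depth, the test error is at most the $\lfloor D/\beta\rfloor$-th power of an explicit multiple of the expected sampled loss.

## 1 INTRODUCTION

A GNN can be trained on the whole graph, or on batches of $b$ labeled nodes with $\beta$ sampled neighbors per hop. In both cases the trained model is evaluated with all neighbors. Liu et al. [11] compare the two approaches by varying $b$ and $\beta$. Their generalization bound charges a Wasserstein distance for the mismatch between sampled and full neighborhoods, so it favors the full graph. Their experiments show something the bound cannot: under CE, accuracy drops once $\beta$ exceeds about 15, while under mean square error (MSE) it does not. They suggest sharp minima and overfitting as causes.

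**Research questions.** *1) Which classifier does training produce, as a function of batch size, fan-out size and number of labels? 2) How large can the advantage of sampling be, and can another loss or optimizer recover it on the full graph?*

We study these questions when neighbors are independent given a node's label. At large degree $D$, the aggregated features of labeled nodes lie near two class means. Test errors come from neighborhoods of probability $e^{-\Theta(D)}$, which a full-graph training set of subexponential size does not contain. A sample of $\beta$ neighbors shows the same deviations with probability $e^{-\Theta(\beta)}$, and with the same rate function. Repeated sampling at a single node therefore shows the optimizer the rare events that decide test error.

The contributions follow. The first two concern one-hop GNNs under Assumptions 3.1–3.4.

▹ We identify the limit of stochastic gradient descent (SGD) under CE while the data seen remain separable (Theorem 1). With a linearly scaled learning rate, the batch size, the fan-out size and the number of iterations $T$ enter only through $\log(bT)/\beta$.

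▹ We show that mini-batch training reaches the best affine error exponent from two labels (Theorem 2). For the affine model on generic Gaussian features, the exponent strictly decreases beyond a critical fan-out size. Full-graph CE training then needs exponentially many labels to be optimal (Theorem 3).

▹ We prove an exponential separation on explicit instances against every learner that sees only the labeled nodes' fully aggregated features (Theorem 5).

▹ For bounded Lipschitz networks of any depth, we bound the test error by a power of the sampled loss. Minimizing that loss over a compact class approaches the class's best margin exponent, with a fan-out size and a number of labels independent of $D$ (Theorem 6).

## 2 BACKGROUND AND MOTIVATION

### 2.1 Full-graph vs. Mini-batch Training

Earlier guarantees give conditions under which sampled training generalizes or stays close to full-graph training [1, 10]. Niu et al. [15] show that the two need not learn the same network. Wang et al. [20] find that node sampling often wins, and derive an implicit gradient-variance penalty. Generalization on contextual block models is analyzed in [3, 6]. To our knowledge, none of these works gives an error exponent as a function of fan-out size, or a label separation between the two approaches.

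### 2.2 Motivations and Challenges

**Training on thinned inputs.** The closest work is the *altitude training* of Wager et al. [19], and the idea that thinning can raise an error to a power is theirs. They prove it for dropout with well-balanced linear classifiers in a Poisson topic model. Their bound has an additive Berry–Esseen term, of order $D^{-1/2}$ in our notation, and requires a fixed thinning ratio. It therefore says nothing about exponentially small errors. Theorem 6 has no additive term, allows every ratio, and covers deep networks.

Wager et al. [18] show that, in certain exponential-family models, extreme thinning reproduces a generative classifier. This anticipates our two-label result for well-specified models. We need no parametric model, and we analyze SGD itself. Error exponents of purpose-built tests learned from training sequences are studied by Gutman [7].

**Implicit bias.** On a fixed separable dataset, gradient methods approach the maximum-margin direction [14, 16]; see [2] for their early phase. Here the training distribution changes with $\beta$, and ever rarer examples take over as training proceeds. We show that the resulting path is a sweeping process in the sense of Moreau [13], run in logarithmic time. Maximum margin is its degenerate case.

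## 3 PRELIMINARIES

### 3.1 Notation

**Graph.** We use the tree approximation of a contextual block model. Every node has a label $y=\pm1$ and $D$ children, which are its neighbors. Given $y$, the children's (label, feature) pairs are i.i.d. from a law that depends only on $y$. Let $P_y$ be the law of a child's feature in $\mathbb R^r$.

There are $n$ training roots, half from each class, and a test root with a uniform label. Their trees are independent. Classifiers do not read the root's own feature.

A one-hop GNN is a function $f(z)$ of the mean $z$ of the neighbors' features. With $z$ the mean over all $D$ neighbors of the test root, define
$$\mathrm{err}(f)=\mathbb P\big(yf(z)\le0\big),\qquad E(f)=-\tfrac1D\log \mathrm{err}(f).$$
For a trained $f$, both are conditional on the training run.

**Training.** Each iteration draws $b$ training nodes uniformly, with or without replacement. For each draw it averages a fresh uniform $\beta$-subset of that node's neighbors. Let $\pi$ be the law of one such pair $(y,z)$ given the training data.

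Let $\ell(x)=\log(1+e^{-x})$ be the CE loss, and let $g_t$ be the gradient of the batch average of $\ell(yf_{w_t}(z))$. The update, with step lengths clipped at $c$, is
$$w_{t+1}=w_t-\tilde\eta_tg_t,\qquad \tilde\eta_t=\min\{\eta_t,\,c/\|g_t\|\}.$$
Call $N_t=\sum_{k<t}\eta_k$ the *training time*, and put $\bar w=T^{-1}\sum_{t<T}w_t$.

### 3.2 Assumptions

Let $I_y(z)=\sup_\lambda\{\lambda\cdot z-\log\int e^{\lambda\cdot x}dP_y\}$ and $\tilde z=(z,1)$. The following assumptions are used in Sections 4.1 and 4.2.

**Assumption 3.1.** The laws $P_\pm$ are fixed. They have everywhere finite moment generating functions, distinct means $m_\pm$ and nonsingular covariances $\Sigma_\pm$. Also $I_y(m_{-y})<\infty$ for both $y$.

**Assumption 3.2.** The model is one of the following, with $w_0=0$. Each has a feature map $\Phi$ into a Hilbert space $\mathcal H$.

- *Affine:* $f_w(z)=w\cdot\tilde z$, with $\Phi(z)=\tilde z$.
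- *ReLU:* $f_w(z)=h^{-1/2}\sum_{i\le h}\sigma_i\max\{(W_i+w_i)\cdot\tilde z,0\}$. The $\sigma_i$ are independent uniform signs, the $W_i$ are independent standard Gaussian vectors, and $h/\log^2N_T\to\infty$. Here $\Phi(z)$ is the function $g\mapsto\mathbf 1\{g\cdot\tilde z>0\}\tilde z$ in $L^2$ of the standard Gaussian measure.

**Assumption 3.3.** $N_T\to\infty$ and $1\le c=o(\log N_T)$. For a constant $\eta_{\max}$,
$$0<\eta_t\le\eta_{\max}\min\{b,\ 1+N_t/\log^3(e+N_t)\}.$$

This covers unclipped SGD with any constant step, because the proof shows that the level $c=\sqrt{\log N_T}$ is then inactive. It also covers linear scaling $\eta_t\propto b$ after a warm-up of $O(\log^4(2b))$ steps. In that case $N_T\asymp bT$ once $T$ is twice the warm-up length.

**Assumption 3.4.** $D\to\infty$, the limit $\tau=\lim(\log N_T)/\beta\in[0,\infty]$ exists, and one of two regimes holds.

- **(M)** Mini-batch: $\beta\to\infty$, $\beta/D\to0$, $\log(bT)=O(\beta)$, and $n\ge2$ is arbitrary. Set $\nu=\infty$.
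- **(F)** Full-graph: $\beta=D$, each batch is the whole training set, and $(\log n)/D\to\nu<\infty$.

**Definition 1 (Exponents).** For continuous $f$, let $\mathcal E(f)=\inf\{I_y(z):y=\pm1,\ yf(z)\le0\}$. Let
$$E^*=\min_z\max\{I_+(z),I_-(z)\}\in(0,\infty).$$

**Definition 2 (Sweeping curve).** Let $J_y=I_y$ where $I_y\le\nu$, and $J_y=\infty$ elsewhere. Define the decreasing closed convex sets
$$\mathcal C_s=\{u\in\mathcal H:\ y\langle u,\Phi(z)\rangle\ge s-J_y(z)\text{ whenever }J_y(z)\le s\}.$$
A *sweeping curve* satisfies $\theta(0)=0$, $\theta(s)\in\mathcal C_s$, and
$$\|\theta(s')-u\|\le\|\theta(s)-u\|\quad\text{for } s\le s',\ u\in\mathcal C_{s'}.$$

## 4 THEORETICAL ANALYSIS

All proofs are in Appendix B.

### 4.1 Convergence

The *hard-margin solution* of a set of labeled points is the least-norm $u$ with $y\langle u,\Phi(z)\rangle\ge1$ on that set.

**Theorem 1 (Limit of CE training).** *Suppose Assumptions 3.1–3.4 hold and $\min(\tau,\nu)<E^*$. Then, in probability and uniformly on compact sets,*
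$$f_{w_T}/\log N_T\ \longrightarrow\ f_{\tau,\nu}:=\langle\vartheta,\Phi(\cdot)\rangle .$$

- *For $0<\tau<\infty$, the sweeping curve on $[0,\tau]$ exists and is unique, and $\vartheta=\theta(\tau)/\tau$.*
- *For $\tau=0$ or $\nu=0$, $\vartheta$ is the hard-margin solution of the two class means.*
- *For $\tau=\infty$, $\vartheta$ is the hard-margin solution of $\{(y,z):I_y(z)\le\nu\}$.*

**Takeaway 4.1.** Under linear scaling, $\tau=\lim\log(bT)/\beta$. Doubling the fan-out size is offset by *squaring* $bT$.

**Takeaway 4.2.** The sets $\mathcal C_s$ with $s\le\nu$ do not depend on $\nu$. So, for $\tau<E^*$, mini-batch training with two labels and training time $N$ has the same limit as full-graph training with $N^{D/\beta}$ labels and training time $N^{D/\beta}$.

**Takeaway 4.3.** With $e^{o(D)}$ labels, the limit of full-graph CE training depends only on the class means, however long it runs.

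### 4.2 Generalization

**Theorem 2 (Test error exponent).** *Suppose Assumptions 3.1–3.4 hold.*

*(a) Every sequence of affine classifiers has $\limsup E(f)\le E^*$.*

*(b) If $\min(\tau,\nu)<E^*$, then $E(f_{w_T})\ge\min(\tau,\nu)-o_P(1)$ for both models. For the affine model, $E(f_{w_T})\to\mathcal E(f_{\tau,\nu})$ in probability.*

*(c) In regime (M), for the affine model with a constant step and $\tau\ge E^*$, we have $E(f_{\bar w})\to E^*$ in probability. This holds already for $n=2$.*

If $\log(dP_+/dP_-)$ is affine, the Bayes rule for the $D$ neighbor features is affine in $z$. Then $E^*$ is the one-hop Bayes exponent. This covers the next case, where the limit is explicit.

**Theorem 3 (Gaussian features).** *Let $P_\pm=\mathcal N(\pm\mu,\Sigma)$, where $\mu\neq0$ is not an eigenvector of $\Sigma\succ0$. Then $E^*=\frac12\mu^\top\Sigma^{-1}\mu$. Suppose Assumptions 3.2–3.4 hold.*

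*(a) In regime (M) with $0<\tau<E^*$, the affine model has limiting exponent*
$$\frac{(w\cdot\mu)^2}{2w^\top\Sigma w},\quad\text{where } w=\Sigma^{-1}(\mathrm{Id}-e^{-x\Sigma})\mu$$
*and $x>0$ solves $\tau=\frac12\mu^\top\Sigma^{-1}(\mathrm{Id}-e^{-2x\Sigma})\mu$. This exponent increases strictly with $\tau$ and tends to $E^*$ as $\tau\uparrow E^*$.*

*(b) In regime (F) with $\nu<E^*$, the affine model has limiting exponent strictly below $E^*$ for every $\tau\in[0,\infty]$.*

*(c) Fix $\mu\ne0$, $r\ge2$ and $\delta>0$. There is $\Sigma$ such that, in regime (F) with $\nu=0$, both models have $E(f_{w_T})\le\delta E^*+o_P(1)$.*

**Takeaway 4.4.** For the affine model on these features, the critical fan-out size is $\beta^*=(\log N_T)/E^*$, whatever the degree. Beyond it, within regime (M), larger fan-out sizes generalize strictly worse. Applying (b) along subsequences shows that full-graph CE training attains $E^*$ only if $n\ge e^{(E^*-o(1))D}$.

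**Discussion 4.1: MSE vs. CE.** MSE shows no such degradation.

**Proposition 4.** *Suppose Assumption 3.1 holds, $n,D\to\infty$, and $1\le\beta\le D$ is arbitrary. The exponent of the affine minimizer of $\int(y-f(z))^2d\pi$ converges in probability to $\mathcal E(f_{\rm F})$, where $f_{\rm F}$ is Fisher's discriminant*
$$f_{\rm F}(z)=(m_+-m_-)^\top(\Sigma_++\Sigma_-)^{-1}\big(z-\tfrac{m_++m_-}2\big).$$

This limit can be suboptimal. For $P_\pm=\mathcal N(\pm1,s_\pm^2)$ with $s_+\ne s_-$, it equals $1/(2\max s_\pm^2)$, which is below $E^*=2/(s_++s_-)^2$. Both facts agree qualitatively with the experiments of [11].

### 4.3 Full-graph vs. Mini-batch Training for All Learners

Fisher's discriminant is optimal in the setting of Theorem 3, so that separation is specific to CE. The next one holds for every loss, optimizer and regularizer. Its instances depend on $D$.

**Theorem 5 (Label separation).** *For every $D\ge2$ and $\varepsilon\in[2^{-D},1/2]$, there are two instances with scalar features in $[-1,1]$ such that the following hold.*

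*(a) Consider any randomized learner that sees only $n\le1/(6\varepsilon)$ pairs $(y,z)$ of labels and fully aggregated features, and outputs a classifier of $z$. On one of the instances, its test error is at least $\varepsilon/4$ with probability at least $1/3$.*

*(b) On either instance, run unclipped CE training of the affine model with $n=2$, $b=\beta=1$, step $1/2$ and $T=D^9$. Then $\mathrm{err}(f_{\bar w})=0$ with probability $1-O(\log^2D/D)$.*

The order $1/\varepsilon$ is tight, since any consistent threshold reaches error $\varepsilon$ from $O(1/\varepsilon)$ labels.

### 4.4 Multi-layer GNNs

Consider depth-$d$ networks
$$e_v^{0}=\psi_0(x_v),\qquad e_v^{l}=\psi_l\big(x_v,\operatorname{mean}_ue_u^{l-1}\big),\qquad f=\psi_d\big(\operatorname{mean}_ue_u^{d-1}\big),$$
where means run over children. Each $\psi_l$ takes values in a Euclidean unit ball and is $\Lambda$-Lipschitz in the mean. The output is scalar, and widths are arbitrary. Let $L_\beta(\lambda f)$ be the expected CE of the logit $\lambda f$ on a fresh tree sampled with fan-out $\beta$.

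**Theorem 6 (Power law at any depth).**

*(a) For every such $f$, every $\lambda>0$ and every $1\le\beta\le D$,*
$$\mathrm{err}(f)\le\big(4e^{\Delta}L_\beta(\lambda f)\big)^{\lfloor D/\beta\rfloor},\qquad \Delta=\lambda(\Lambda+\dots+\Lambda^d)/\sqrt\beta .$$

*(b) Fix the laws of the tree model and a class $\mathcal F$ of such networks that is compact in the supremum norm. Define its margin exponent*
$$E_{\mathcal F}=\sup_{f\in\mathcal F,\,\gamma>0}\ \limsup_{D\to\infty}-\tfrac1D\log\mathbb P(yf\le\gamma).$$
*For $0<E<E_{\mathcal F}$ and $\delta>0$, there are $\beta,\lambda,n$ independent of $D$ with the following property. For all $D\ge\beta$, with probability at least $1-\delta$, every $f\in\mathcal F$ that minimizes the training CE of $\lambda f$, averaged over neighbor sampling, has $\mathrm{err}(f)\le e^{-E(D-\beta)}$.*

**Takeaway 4.5.** The quantity $\Delta$ bounds the mismatch between sampled and full logits. A related mismatch is an additive error in [11]. In (b) it costs only $O(\beta^{-1/2})$ in the exponent.

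## 5 FUTURE WORK

**Dynamics.** Theorem 1 treats one hop, and its ReLU layer is in the lazy regime [4]. It does not cover bounded $\beta$, ratios $\beta/D$ with a limit in $(0,1)$, or Adam. Theorem 6(b) concerns global minimizers, and we prove no lower bound for deep full-graph training.

**Data.** Overlapping neighborhoods, label noise, growing feature dimension and the use of unlabeled nodes remain open. We report no experiments.

## 6 CONCLUSION

When neighbors are independent given the label, sampling them exposes the rare neighborhoods that determine test error. For one-hop GNNs in the regimes studied, this yields an exact law in the batch size and fan-out size. It also yields instances where two labels with sampling outperform exponentially many labels without it.

## REFERENCES

[1] Y. Alimohammadi, L. Ruiz, A. Saberi. A local graph limits perspective on sampling-based GNNs. arXiv:2310.10953.

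[2] H. Bao. Non-asymptotic implicit bias of logistic regression at early-stage gradient descent dynamics. arXiv:2608.04382.

[3] A. Baranwal, K. Fountoulakis, A. Jagannath. Graph convolution for semi-supervised classification: improved linear separability and out-of-distribution generalization. ICML 2021.

[4] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[5] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

[6] O. Duranthon, L. Zdeborová. Statistical physics analysis of graph neural networks: approaching optimality in the contextual stochastic block model. arXiv:2503.01361.

[7] M. Gutman. Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inf. Theory* 35, 1989.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

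[9] Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR 2020.

[10] H. Li, M. Wang, S. Liu, P.-Y. Chen, J. Xiong. Generalization guarantee of training graph convolutional networks with graph topology sampling. ICML 2022.

[11] M. Liu, D. Zheng, J. Su, C. Wu. Full-graph vs. mini-batch training: comprehensive analysis from a batch size and fan-out size perspective. Manuscript, 2025. Revised version: ICLR 2026, arXiv:2601.22678.

[12] M. D. P. Monteiro Marques. *Differential Inclusions in Nonsmooth Mechanical Problems*. Birkhäuser, 1993.

[13] J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* 26, 1977.

[14] M. S. Nacson, N. Srebro, D. Soudry. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. AISTATS 2019.

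[15] Z. Niu, M. Anitescu, J. Chen. Neighborhood sampling does not learn the same graph neural network. arXiv:2509.22868.

[16] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR* 19, 2018.

[17] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[18] S. Wager, W. Fithian, P. Liang. Data augmentation via Lévy processes. arXiv:1603.06340.

[19] S. Wager, W. Fithian, S. Wang, P. Liang. Altitude training: strong bounds for single-layer dropout. NeurIPS 2014.

[20] C. Wang, A. Vialle, R. Vaysse, T. Bonald. Implicit regularization of mini-batch training in graph neural networks. arXiv:2605.22480.

[21] J. Wu, P. L. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. COLT 2024.

## A NOTATIONS

| Symbol | Meaning |
|---|---|
| w.h.p. | with probability tending to one |
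| $a$ | $\log N_T$ |
| $\xi=(y,z)$ | a labeled aggregated feature |
| $\phi(\xi)$ | $y\Phi(z)$ |
| ball | $\{y\}\times$ an open Euclidean ball |
| $v_t$ | $w_t/a$ |

## B PROOF FROM SECTION 4

We use Cramér's theorem [5, Theorem 2.2.30]. Under Assumption 3.1, $I_y$ is convex, has compact sublevel sets and vanishes only at $m_y$. For the mean $\bar X_k$ of $k$ draws from $P_y$ and a Borel set $B$, all limit points of $-\frac1k\log\mathbb P(\bar X_k\in B)$ lie in $[\inf_{\bar B}I_y,\inf_{B^\circ}I_y]$.

We also use the elementary bounds
$$\tfrac12e^{-x_+}\le\ell(x)\le e^{-x},\qquad 0<-\ell'(x)\le\min\{1,\ell(x)\}.$$

### B.1 Convergence

**Rescaling.** Put $\bar J=J/\tau$. Here $J/0$ is $0$ at the class means and $\infty$ elsewhere, and $J/\infty$ is $0$ where $J$ is finite and $\infty$ elsewhere. Each $\bar J_y$ is convex, vanishes at $m_y$ and has compact sublevel sets.

In B.1, $K_s=\{\xi:\bar J(\xi)\le s\}$, and $\mathcal C_s$ is defined from $\bar J$. The claimed limit $\vartheta$ is then the value at $s=1$ of the sweeping curve of $\bar J$. For $0<\tau<\infty$, this is a change of scale.

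When $\bar J$ takes only the values $0$ and $\infty$, we have $\mathcal C_s=s\mathcal C_1$ for $s>0$. The least-norm point $\vartheta$ of $\mathcal C_1$ satisfies $\langle u,\vartheta\rangle\ge s'\|\vartheta\|^2$ on $\mathcal C_{s'}$. Hence $s\mapsto s\vartheta$ is a sweeping curve.

**Truncation.** Let $Z=\{\xi:|z|\le\rho\}$ contain $K_2$ in its interior. There are at most $bT$ sampled vectors in (M) and $n$ in (F), and both numbers are $e^{O(\beta)}$. For large $\rho$, a union bound shows that w.h.p. all of them lie in $Z$.

We may therefore analyze the algorithm that gives zero loss to samples outside $Z$. Put
$$\hat L(w)=\int_Z\ell(yf_w(z))\,d\pi,\qquad G=\max_Z\|\phi\|.$$

**Separation.** If $\min(\tau,\nu)<E^*$, the two classes in $K_{\bar s}$ form disjoint compact convex sets for some $\bar s\in(1,2]$. Every affine function $p\cdot\tilde z$ has the form $\langle u,\Phi(z)\rangle$; for ReLU, take the constant function $u=2p$. Hence some $\bar u$ has $\langle\bar u,\phi\rangle\ge1$ on $K_{\bar s}$. Only Lemma 1 and Steps 3–5 use $\bar u$.

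#### B.1.1 Lemmas

Lemma 1 is a stability form of Moreau's catching-up argument, with the classical length bound for sets with nonempty interior [12, 13].

**Lemma 1.** *For each $R$ there is a nondecreasing $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that:*

*(a) If $u\in\mathcal C_s$, $\|u\|\le R$ and $s+\delta\le\bar s$, then $u+\omega(\delta)\bar u\in\mathcal C_{s+\delta}$.*

*(b) Let $0=s_0<\dots<s_k\le1$ have mesh at most $\delta$. Let $u_0=0$, and let $u_j$ be the projection of $u_{j-1}$ onto $\mathcal C_{s_j}$. Suppose $p_0=0$, $p_j\in\mathcal C_{s_j}$, $\|p_j\|\le R$ and $\|p_j-u_j\|^2\le\|p_{j-1}-u_j\|^2+\epsilon$. Then*
$$\|p_k-u_k\|^2\le4G\|\bar u\|^3\omega(\delta)+k\epsilon .$$

*(c) The sweeping curve on $[0,1]$ exists and is unique. Its value at $s$ is the limit of $u_k$ over partitions of $[0,s]$ with vanishing mesh.*

*Proof.* (a) The map $s\mapsto K_s$ is Hausdorff continuous. Right continuity follows from compactness. Left continuity holds because contracting each class of $K_s$ toward its mean by a factor $\lambda$ lands in $K_{\lambda s}$.

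So there is a modulus $\omega_0$, uniform in $s$, such that each $\xi\in K_{s+\delta}$ has some $\xi'\in K_s$ with $\|\phi(\xi)-\phi(\xi')\|\le\omega_0(\delta)$. On $K_s$, the vector $u$ misses the constraints of $\mathcal C_{s+\delta}$ by at most $\delta$. On $K_{s+\delta}\setminus K_s$, the required margin is below $\delta$, while $\langle u,\phi(\xi)\rangle\ge-R\omega_0(\delta)$. Take $\omega(\delta)=\delta+R\omega_0(\delta)$.

(b) Put $d_j=u_{j-1}-u_j$. The projection satisfies $\langle d_j,p-u_j\rangle\le0$ for all $p\in\mathcal C_{s_j}$. If $d_j\ne0$, take $p=2\bar u+d_j/(G\|d_j\|)$, which lies in $\mathcal C_1$. This gives
$$2\|d_j\|/G\le\|u_{j-1}-2\bar u\|^2-\|u_j-2\bar u\|^2,$$
so $\sum_j\|d_j\|\le2G\|\bar u\|^2$.

Next take $p=p_{j-1}+\omega(\delta)\bar u$. Then
$$\|p_{j-1}-u_j\|^2\le\|p_{j-1}-u_{j-1}\|^2+2\langle d_j,p_{j-1}-u_j\rangle\le\|p_{j-1}-u_{j-1}\|^2+2\omega(\delta)\|\bar u\|\|d_j\|.$$
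Summing over $j$ proves (b).

(c) A projection does not increase the distance to any point of its target set. So the successive projections along a refinement satisfy the hypotheses of (b), with $\epsilon=0$ and $R=2\|\bar u\|$. Their endpoints are therefore Cauchy as the mesh vanishes.

The limit satisfies Definition 2, as one sees from partitions of $[0,s']$ that contain $s$. Any sweeping curve satisfies the same hypotheses, which gives uniqueness. ∎

**Lemma 2.** *Fix a ball $B$. If $j>\inf_B\bar J$, then w.h.p. $\pi(B)\ge e^{-aj}$. If $j<\inf_{\bar B}\bar J$, then w.h.p. $\pi(B)\le e^{-aj}$.*

*Proof.* We first prove the statement with $(\beta,J)$ in place of $(a,\bar J)$. This settles $0<\tau<\infty$. Let $y$ be the label of $B$.

*Upper bound.* We have $\mathbb E\pi(B)=\frac12\mathbb P(\bar X_\beta\in B)$, so Cramér's theorem and Markov's inequality apply. In (F), if $\inf_{\bar B}I_y>\nu$, a union bound gives $\pi(B)=0$ w.h.p.

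*Lower bound in (F).* Suppose $B$ meets $\{I_y\le\nu\}$. If $\nu=0$, then $m_y\in B$, and $\pi(B)\to1/2$ in probability by the law of large numbers. If $\nu>0$, convexity gives $\inf_BI_y<\nu$. The number of training points in $B$ is then binomial with diverging mean, so w.h.p. it exceeds half its mean.

*Lower bound in (M).* Fix $z\in B$ with $I_y(z)<\infty$, a ball $B'\ni z$ with closure in $B$, and $\delta>0$. Choose a fixed $k$ with
$$p=\mathbb P(\bar X_k\in B')\ge e^{-k(I_y(z)+\delta)}.$$
Choose $\rho_0$ with $P_y(|x|\le\rho_0)>3/4$. Call a class-$y$ node *good* if both of the following hold:

- at least a fraction $pe^{-\delta}$ of its $k$-tuples of distinct neighbors have mean in $B'$;
- at least $3/4$ of its neighbors have norm at most $\rho_0$.

By the law of large numbers for U-statistics, a given node is good w.h.p. By Markov's inequality, w.h.p. at least half of the class is good.

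At a good node, reveal the sample $k$ neighbors at a time. At most a fraction $k\beta/D\to0$ of the tuples contain a used neighbor. So each block has mean in $B'$ with conditional probability at least $pe^{-2\delta}$. Each of the fewer than $k$ leftover neighbors has norm at most $\rho_0$ with conditional probability at least $1/2$.

If all these events occur, the sample mean is within $O(k/\beta)$ of $B'$, and hence in $B$. Thus w.h.p. $\pi(B)\ge2^{-k-2}e^{-\beta(I_y(z)+3\delta)}$.

*Endpoints.* If $\tau=0$, then $a=o(\beta)$. The upper bound above suffices, and $\pi(B)\to1/2$ when $m_y\in B$. If $\tau=\infty$, we are in (F) and $\log n=o(a)$. We showed that w.h.p. $\pi(B)\ge1/n$ if $B$ meets $\{I_y\le\nu\}$, and $\pi(B)=0$ if $\bar B$ misses it. ∎

**Lemma 3.** *The parameter space embeds linearly and isometrically in $\mathcal H$ so that, for all $R$ and $\rho$,*
$$\sup_{\|w\|\le Ra,\ |z|\le\rho}\Big(\|\nabla f_w(z)-\Phi(z)\|+a^{-1}|f_w(z)-\langle w,\Phi(z)\rangle|\Big)\to0\quad\text{in probability.}$$

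*Proof.* Only the ReLU model needs an argument. The empirical law of the $W_i$ tends to the Gaussian law in quadratic Wasserstein distance. Optimal transport therefore gives cells $A_i$, each of Gaussian mass $1/h$, with $\sum_i\mathbb E_g[\mathbf 1_{A_i}|g-W_i|^2]\to0$ in probability.

Identify $w$ with $\sqrt h\sum_i\sigma_iw_i\mathbf 1_{A_i}$. This is an isometry. It sends $\nabla f_w(z)$ to $g\mapsto\mathbf 1\{W(g)\cdot\tilde z>0\}\tilde z$, where $W(g)=W_i+w_i$ on $A_i$. Moreover,
$$\|W(g)-g\|_{L^2}\le\zeta:=o_P(1)+Ra/\sqrt h\to0.$$
The indicator differs from that of $\Phi(z)$ only if $|g\cdot\tilde z|/|\tilde z|\le|W(g)-g|$. This event has mass at most $\sqrt\zeta+\zeta$, uniformly in $z$ and $w$. That proves the gradient estimate.

The contraction inequality for Rademacher sums gives $\mathbb E\sup_{|z|\le\rho}|f_0(z)|=O(1)$. Integrating the gradient from $0$ to $w$ gives the second estimate. ∎

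#### B.1.2 Proof of Theorem 1

**Step 1: one update.** This is a comparator inequality in the style of [9]. The squared gradient is absorbed by spare margin, as in [21].

Fix $u\in\mathcal H$ and $R$, and suppose $\|w_t\|\le Ra$. For the batch samples $\xi_i\in Z$, put $M_i=y_if_{w_t}(z_i)$ and $q_i=-\ell'(M_i)$. By Lemma 3, w.h.p. and uniformly in $t$,
$$\langle\nabla M_i,au-w_t\rangle\ge a\langle u,\phi(\xi_i)\rangle-M_i-o(a),\qquad\|g_t\|\le\frac{G+1}b\sum_iq_i .$$
In particular, constant steps are never clipped at level $\sqrt a$.

Clipping gives $\tilde\eta_t^2\|g_t\|^2\le c\,\tilde\eta_t\|g_t\|$, with $c=o(a)$. Convexity gives $q_i(M'-M_i)\ge\ell(M_i)-\ell(M')$ for every $M'$. Expanding the square, we find a deterministic $A=o(a)$ such that
$$\|w_{t+1}-au\|^2\le\|w_t-au\|^2-2\tilde\eta_tX_t+2\eta_tY_t,\tag{1}$$
where
$$X_t=\frac1b\sum_i\ell(M_i),\qquad Y_t=\frac1b\sum_i\ell\big(a\langle u,\phi(\xi_i)\rangle-A\big).$$

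**Step 2: the comparator's loss.** If $u\in\mathcal C_{s'}$ and $s''<s'$, then w.h.p.
$$\mathbb E[Y_t\mid\text{data}]\le e^{-as''}.\tag{2}$$
To see this, surround each $\xi\in Z$ by a small ball $B$.

- If $\bar J(\xi)\le s'$, arrange that $\inf_{\bar B}\bar J\ge\bar J(\xi)-\delta$ and that $\langle u,\phi\rangle\ge s'-\bar J(\xi)-\delta$ on $B$. By Lemma 2, $B$ contributes at most $e^{-a(s'-4\delta)}$.
- Otherwise arrange that $\inf_{\bar B}\bar J>s'$. Then $B$ contributes $O(a)e^{-as'}$.

A finite subcover and a small $\delta$ give (2). By Markov's inequality, for each $s<s'$, w.h.p.
$$\sum_{t:\,N_{t+1}\le e^{as}}\eta_tY_t\le1 .$$

**Step 3: distances do not grow.** Take $u=\bar s\bar u\in\mathcal C_{\bar s}$ and $R=4\|\bar u\|+1$. Induction in (1) gives, w.h.p.,
$$\max_{t\le T}\|v_t\|\le R,\qquad\sum_{t<T}\tilde\eta_tX_t=O(a^2).\tag{3}$$
Now fix $s\le1$ and $u\in\mathcal C_s$. Apply (1) to $u+\omega(\delta)\bar u\in\mathcal C_{s+\delta}$, and let $\delta\to0$. Uniformly over $t\le t'$ with $N_{t'}\le e^{as}$, we obtain
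$$\|v_{t'}-u\|\le\|v_t-u\|+o_P(1).\tag{4}$$

**Step 4: the iterates reach $\mathcal C_s$.** Fix $s\in(0,1]$ and the window
$$\mathcal W_s=\{t:N_t\ge e^{as}/2,\ N_{t+1}\le e^{as}\}.$$
By Assumption 3.3, every step with $N_t\le e^{as}$ has $\eta_t=O(e^{as}/a^3)$. Hence $\sum_{\mathcal W_s}\eta_t\ge e^{as}/3$ for large $a$.

Put $V_t=\min\{\eta_tX_t,1\}$, and let $\mathbb E_t$ denote expectation given the past. Since $\|g_t\|\le(G+1)X_t$ and $c\ge1$, we have $V_t\le(G+1)\tilde\eta_tX_t$. Thus $\sum_tV_t=O(a^2)$ by (3).

Because $e^{-v}\le1-v/2$ on $[0,1]$, the process $\exp\sum_{k<t}(\frac12\mathbb E_kV_k-V_k)$ is a supermartingale. So w.h.p. $\sum_t\mathbb E_tV_t=O(a^2)$ as well.

Each sample loss is $O(a)$, and losses in a batch are nonpositively correlated. Hence $\mathbb E_tX_t^2\le\hat L^2+O(a)\hat L/b$, where $\hat L=\hat L(w_t)=\mathbb E_tX_t$. For $U\ge0$, Cauchy–Schwarz gives
$$\mathbb E\min\{U,1\}\ge\mathbb E\frac U{1+U}\ge\frac{(\mathbb EU)^2}{\mathbb EU+\mathbb EU^2}.$$
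Using $\eta_t\le\eta_{\max}b$, we obtain
$$\mathbb E_tV_t\ge\frac{\eta_t\hat L}{O(a)+\eta_t\hat L}.$$
If $t\in\mathcal W_s$ and $\hat L\ge a^4e^{-as}$, the right side is $\Omega(a^3\eta_te^{-as})$, because $a^4\eta_te^{-as}=O(a)$. If this held throughout $\mathcal W_s$, the sum would be $\Omega(a^3)$, a contradiction. So w.h.p. some $t=t(s)\in\mathcal W_s$ has $\hat L(w_t)<a^4e^{-as}$.

Fix $\delta\in(0,s/3)$. Cover $K_s$ by finitely many balls $B\subset Z$ with $R\cdot\operatorname{diam}\phi(B)\le\delta$. For $\xi\in K_{s-3\delta}$, Lemmas 2 and 3 applied to a ball containing $\xi$ give
$$e^{-a(\bar J(\xi)+\delta)}\,\ell\big(a(\langle v_t,\phi(\xi)\rangle+2\delta)\big)\le a^4e^{-as}.$$
For large $a$, it follows that
$$(\langle v_t,\phi(\xi)\rangle+2\delta)_+\ge s-\bar J(\xi)-2\delta>0.$$
Thus $v_t+\delta\bar u\in\mathcal C_{s-3\delta}$. Since $\delta$ is arbitrary, Lemma 1(a) gives $\operatorname{dist}(v_{t(s)},\mathcal C_s)=o_P(1)$.

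**Step 5: conclusion.** Fix $k$ and put $s_j=j/k$ and $t(0)=0$. The times $t(s_j)$ increase with $j$ for large $a$. Let $p_j$ be the projection of $v_{t(s_j)}$ onto $\mathcal C_{s_j}$.

Step 4 and (4), applied with $u=u_j$, verify the hypotheses of Lemma 1(b) with $\epsilon=o_P(1)$. Applying (4) once more, from $t(1)$ to $T$, gives
$$\|v_T-u_k\|^2\le4G\|\bar u\|^3\omega(1/k)+o_P(1).$$
Let $k\to\infty$. Lemma 1(c) gives $v_T\to\vartheta$ in probability, and Lemma 3 finishes the proof. ∎

### B.2 Generalization

Let $\mathcal E^\circ(f)=\inf\{I_y(z):yf(z)<0\}$.

**Lemma 4.** *Suppose positive multiples of $f_D$ converge to a continuous $f$ uniformly on compact sets. Then every limit point of $E(f_D)$ lies in $[\mathcal E(f),\mathcal E^\circ(f)]$. If $f$ is affine and $yf(m_y)>0$ for both $y$, the two endpoints agree.*

*Proof.* For large $D$, every error lies in the closed set $\{yf\le\delta\}\cup\{|z|\ge\rho\}$. Apply Cramér's theorem, then let $\delta\to0$ and $\rho\to\infty$, using compactness of sublevel sets. Conversely, each point with $yf(z)<0$ has a neighborhood that is eventually misclassified.

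In the affine case, suppose $yf(z)\le0$. Then $z_\lambda=(1-\lambda)z+\lambda m_{-y}$ satisfies $yf(z_\lambda)<0$, and
$$I_y(z_\lambda)\le(1-\lambda)I_y(z)+\lambda I_y(m_{-y}).$$
Let $\lambda\downarrow0$. ∎

The lemma extends to convergence in probability by passing to almost surely convergent subsequences.

**Proof of Theorem 2.** (a) Normalize the coefficients and pass to a subsequence with limit $f\ne0$. If $yf(m_y)\le0$ for some $y$, then $\mathcal E^\circ(f)=0$, because $\Sigma_y\succ0$ makes $I_y$ continuous near $m_y$. Otherwise $\mathcal E^\circ(f)=\mathcal E(f)$. This is at most $E^*$, because the minimizer in Definition 1 has $yf\le0$ for some $y$.

(b) The limit satisfies $yf_{\tau,\nu}(z)>0$ at $z=m_y$ and wherever $I_y(z)<\min(\tau,\nu)$. Apply Lemma 4.

(c) Here $\tau<\infty$. For the affine model, (1) holds with no bound on $w_t$ and no clipping. In the notation of B.1, $\mathcal C_{s'}$ is nonempty for every $s'<E^*/\tau\le1$. Take $u\in\mathcal C_{s'}$, sum (1), and use (2) and convexity. W.h.p.,
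$$\mathbb E[\hat L(\bar w)\mid\text{data}]\le\tfrac12a^2\|u\|^2e^{-a}+e^{-as''}.$$
Hence, for every $s<E^*$, w.h.p. $\hat L(\bar w)\le e^{-\beta s}$.

Let $S$ be the closed set of unit vectors $w$ with $yf_w\ge0$ on $\{I_y<E^*\}$ for both $y$. A unit vector outside $S$ has a neighborhood whose members all misclassify a fixed ball $B\subset Z$ with $\inf_BI_y<E^*$. Every positive multiple of such a member has $\hat L\ge\pi(B)\log2$, which is too large by Lemma 2. By compactness, $\operatorname{dist}(\bar w/\|\bar w\|,S)\to0$ in probability.

Each $w\in S$ has $yf_w(m_y)>0$, since $m_y$ is interior to $\{I_y<E^*\}$. So $\mathcal E(f_w)=\mathcal E^\circ(f_w)\ge E^*$. Lemma 4 along subsequences, together with (a), proves (c). ∎

**Proof of Theorem 3.** We use the unscaled sets of Definition 2. A classifier $w\cdot z$ with $w\cdot\mu>0$ has exponent $(w\cdot\mu)^2/(2w^\top\Sigma w)$. By Cauchy–Schwarz, this equals $E^*$ only if $w\parallel\Sigma^{-1}\mu$.

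*The curve.* Let $\nu>0$. The function $J_+(z)+w\cdot z$ is minimized at
$$z(w)=\mu-\kappa\Sigma w,\qquad\kappa=\min\big\{1,\sqrt{2\nu/w^\top\Sigma w}\big\}.$$
Its minimum $\Gamma(w)$ has gradient $z(w)$. Solve $\dot w=z(w)$ from $w(0)=0$, with time variable $x$.

Diagonalize $\Sigma$, with eigenvalues $\lambda_i$, and keep the coordinates with $\mu_i\ne0$; the others stay zero. Writing $w_i=\mu_ig_i/\lambda_i$ gives
$$\dot g_i=\lambda_i(1-\kappa g_i).$$
As long as $\kappa g_i<1$ for all $i$, each $g_i$ increases and $\kappa$ does not increase. Then, almost everywhere,
$$(1/\kappa-g_i)'\ge-\lambda_i\kappa(1/\kappa-g_i).$$
By Grönwall's inequality, $\kappa g_i<1$ for all time.

Hence $w\cdot z(w)\ge0$, that is, $J_+(z(w))\le\Gamma(w)$. By the definition of $\Gamma$ and symmetry, $(w,0)\in\mathcal C_{\Gamma(w)}$. Let $(u,u_0)\in\mathcal C_{\Gamma(w)}$. Adding its constraints at $(+,z(w))$ and $(-,-z(w))$ gives $u\cdot z(w)\ge w\cdot z(w)$. Thus $\frac d{dx}\|w-u\|^2\le0$.

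So $(w,0)$, parametrized by $s=\Gamma(w)$, is the sweeping curve. Note that $\dot\Gamma=|z(w)|^2>0$.

(a) Here $\kappa=1$ and $g_i=1-e^{-x\lambda_i}$, which gives the formulas and the limit. With $\alpha_i=\mu_i^2/\lambda_i$, the exponent is $(\sum\alpha_ig_i)^2/(2\sum\alpha_ig_i^2)$.

Under weights proportional to $\alpha_ig_i$, its logarithmic derivative is $-2\operatorname{Cov}(g,\dot g/g)/\mathbb Eg$. The value $g_i$ strictly increases with $\lambda_i$, while $\dot g_i/g_i=\lambda_i/(e^{x\lambda_i}-1)$ strictly decreases. At least two distinct eigenvalues occur, so the derivative is positive.

(b) Let $0<\nu<E^*$. Then $z(w)$ stays in the ellipsoid $\{I_+\le\nu\}$, which avoids the origin. So $\Gamma\to\infty$, and the curve covers all $0<\tau<\infty$. For $\lambda_i>\lambda_j$,
$$(g_i-g_j)'=(\lambda_i-\lambda_j)(1-\kappa g_i)-\lambda_j\kappa(g_i-g_j).$$
Thus $g_i>g_j$ for $x>0$, and $w$ is not parallel to $\Sigma^{-1}\mu$.

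If $\tau=0$ or $\nu=0$, the limit is parallel to $\mu$, and hence not to $\Sigma^{-1}\mu$. If $\tau=\infty$, the limit $w$ is parallel to the point of the ellipsoid nearest the origin. That point has the form $\mu-k\Sigma w$ for a scalar $k$. So $w\parallel\Sigma^{-1}\mu$ would again make $\mu$ an eigenvector.

(c) The limit $f$ does not depend on $\Sigma$, and $f(-\mu)<0$. Choose a unit vector $v$ with $v\cdot\mu=\epsilon>0$ so small that $f(z)<0$ at $z=-\mu+2\epsilon v$.

Let $\Sigma=\mathrm{Id}-(1-\lambda)vv^\top$. Since $z-\mu\perp v$, we have $\mathcal E^\circ(f)\le I_+(z)\le2|\mu|^2$. Meanwhile $E^*\ge\epsilon^2/(2\lambda)$. Take $\lambda>0$ small. ∎

**Proof of Proposition 4.** Let $\hat m_\pm$ be the class means under $\pi$, and let $\hat\Sigma$ be the average within-class covariance. The least-squares solution is a positive multiple of
$$(\hat m_+-\hat m_-)^\top\hat\Sigma^{-1}\big(z-\tfrac{\hat m_++\hat m_-}2\big).$$
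Each $\hat m_y$ averages $nD/2$ independent features, so $\sqrt\beta(\hat m_y-m_y)\to0$ in probability.

The matrix $\beta\,\mathbb E_\pi[(z-m_y)(z-m_y)^\top\mid y]$ averages $n/2$ independent matrices. They have mean $\Sigma_y$, and second moments bounded uniformly in $\beta$ and $D$. So $\beta\hat\Sigma\to(\Sigma_++\Sigma_-)/2$ in probability. Apply Lemma 4. ∎

### B.3 Proof of Theorem 5

**Matching moments.** We place nodes at scaled squares, as in Špalek's dual polynomial [17]. Put $M=8D+1$, $x_0=1$ and $x_j=Mj^2$ for $1\le j\le D$.

The Lagrange weights $\lambda_j=\prod_{i\ne j}x_i/(x_i-x_j)$ satisfy $\sum_j\lambda_jq(x_j)=q(0)$ for every polynomial $q$ of degree at most $D$. We have $\lambda_0\ge1$ and, for $j\ge1$,
$$|\lambda_j|=\frac1{Mj^2-1}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac2{(M-1)j^2}.$$
So $\sum_{j\ge1}|\lambda_j|\le1/(2D)$.

Normalize the positive and negative parts of $\delta_0-\sum_j\lambda_j\delta_{x_j}$ to probability laws $F_0$ and $F_1$. Their moments agree up to order $D$. The law $F_1$ lives on $[1,MD^2]$. Both $F_0(\{0\})$ and $F_1(\{1\})$ are at least $1-1/(2D)$.

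**Smoothing.** Let $U$ be the law of $1$ plus a sum of $D+1$ independent uniform variables on $[0,W]$, where $W=4MD^2$. The $D$-th weak derivative of its density has $L^1$ norm at most $(2/W)^D$. Taylor's formula in $L^1$ and the matching moments give
$$\mathrm{TV}(F_0*U,F_1*U)\le\frac{(MD^2)^D}{D!}\Big(\frac2W\Big)^D\le\frac{2^{-D}}D .$$
Put $p=\varepsilon^{1/D}\ge1/2$ and $Q_i=pF_i+(1-p)U$. In the binomial expansion of $Q_i^{*D}$, the only term without a factor $U$ has weight $p^D=\varepsilon$. In every other term, replace $F_0$ by $F_1$ one factor at a time. This gives
$$\mathrm{TV}(Q_0^{*D},Q_1^{*D})\le\varepsilon+2^{-D}\le2\varepsilon.$$

Scale both laws by $\gamma=1/(1+(D+1)W)=\Omega(D^{-4})$, and write $-Q$ for the reflection of $Q$. The two instances are
$$\text{A: }(P_+,P_-)=(Q_1,-Q_0),\qquad\text{B: }(P_+,P_-)=(Q_0,-Q_1).$$

**(a)** In each instance, the test point $z=0$ has probability at least $\frac12p^D(1-\frac1{2D})^D\ge\varepsilon/4$. Its label is $-1$ in A and $+1$ in B.

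The two training samples are within total variation $2n\varepsilon\le1/3$. So the two probabilities of misclassifying $z=0$ sum to at least $2/3$.

**(b)** By symmetry, consider A. Positive features lie in $[\gamma,1]$ and negative features in $[-1,0]$. The vector $u=(2/\gamma,-1)\log D$ has margin at least $\log D$, so its loss is at most $1/D$ on every sample.

Let $X_t$ be the loss of $w_t$ on its sample. Convexity and $\|g_t\|^2\le2X_t$ give
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-X_t/2+1/D .$$
Hence the training objective satisfies
$$\mathbb E\hat L(\bar w)\le2\|u\|^2/T+2/D=O(\log^2D/D).$$

The atom $\gamma$ of $P_+$ and the atom $0$ of $P_-$ each have mass at least $3/8$. With probability at least $1-2e^{-D/32}$, each training node has at least $D/4$ neighbors at its atom. Failing to classify both atoms strictly then costs $\hat L\ge(\log2)/8$.

By Markov's inequality, $f_{\bar w}(0)<0<f_{\bar w}(\gamma)$ with the stated probability. Such an affine classifier makes no test error. ∎

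### B.4 Proof of Theorem 6

**(a)** Fix a full tree. Let $\delta_l$ be the largest expected distance between a sampled and a full layer-$l$ embedding. Sampling $\beta$ vectors of norm at most one estimates their mean with expected error at most $\beta^{-1/2}$. So $\delta_0=0$ and $\delta_l\le\Lambda(\delta_{l-1}+\beta^{-1/2})$, whence $\lambda\delta_d\le\Delta$.

We use Hoeffding's blocking device [8]. Choose $k=\lfloor D/\beta\rfloor$ disjoint uniform $\beta$-subsets of the root's children, and sample below each. This gives trees $S_1,\dots,S_k$. Given the full tree, each has the law of neighbor sampling. Given only $y$, they are i.i.d. trees of degree $\beta$.

Put $U_j=(y\lambda f(S_j))_+$. If the full tree is misclassified, then $\mathbb E[U_j\mid\text{tree}]\le\Delta$. Jensen's inequality then gives $\mathbb E[e^{-\sum_jU_j}\mid\text{tree}]\ge e^{-k\Delta}$. Therefore
$$\mathbb P(yf\le0\mid y)\le e^{k\Delta}\,\mathbb E[e^{-U_1}\mid y]^k\le\big(4e^\Delta L_\beta(\lambda f)\big)^k .$$
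The last step uses $e^{-x_+}\le2\ell(x)$ and the fact that each label has probability $1/2$.

**(b)** Choose $E'\in(E,E_{\mathcal F})$. There are $f_0\in\mathcal F$, $\gamma>0$ and arbitrarily large $\beta$ such that $\mathbb P(yf_0\le\gamma)\le e^{-E'\beta}$ on trees of degree $\beta$. With $\lambda=E'\beta/\gamma$, this gives
$$L_\beta(\lambda f_0)\le(2+\lambda)e^{-E'\beta}.$$

The training objective has mean $L_\beta(\lambda f)$. It averages $n$ independent terms, which lie in $[0,1+\lambda]$ and are $\lambda$-Lipschitz in $f$. Apply Hoeffding's inequality on a finite net of $\mathcal F$. For some $n$ independent of $D$, the objective is uniformly within $e^{-E'\beta}$ of its mean with probability at least $1-\delta$.

Every minimizer then has $L_\beta(\lambda f)\le(4+\lambda)e^{-E'\beta}$. Since $\Delta=O(\sqrt\beta)$, we may have chosen $\beta$ so large that
$$4e^\Delta(4+\lambda)e^{-E'\beta}\le e^{-E\beta}.$$
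Part (a) gives $\mathrm{err}(f)\le e^{-E\beta\lfloor D/\beta\rfloor}\le e^{-E(D-\beta)}$. ∎
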